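\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\J}{{\cal J}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }

\title{Solving Equations by Substitution: a Structure Theorem
for Terminating Constraint Stores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Unification, Gaussian elimination and Boolean unification replace an
equation by a substitution that solves it and fixes all its solutions.
We consider an arbitrary algebra in which every satisfiable equation has
such a substitution, and in which a store of equations in finitely many
variables cannot be strengthened forever. We prove that the algebra
consists of three layers: a finite Boolean case distinction, a linear
part, and a part whose operations obey the decomposition rule of
unification. Each layer can influence only the later ones.

Under the same two assumptions every first-order formula is equivalent
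to a Boolean combination of existentially quantified systems of
equations. If every satisfiable equation has a solved form, then either
all terms are injective in the variables they depend on, or the algebra
is polynomially equivalent to a flat module over a local semifir.
\end{abstract}

\section{Introduction}

Three classical algorithms dispose of an equation by turning it into a
substitution. Consider
\begin{equation}\label{three}
f(x,b)=f(a,y),\qquad x+2y=3,\qquad x\wedge y=0
\end{equation}
over the Herbrand algebra, the reals and the two-element Boolean algebra,
respectively. Unification returns $\{x/a,\,y/b\}$, Gaussian elimination
returns $\{x/3-2y\}$, and Boolean unification returns
$\{x/x\wedge\neg y\}$. In each case the equation can then be forgotten.

Apt \cite{Apt00} extended computing with substitutions from the Herbrand
algebra to arbitrary algebras, at the price of an error state for the
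equations that cannot be handled. Apt and Vermeulen \cite{AV02} added a
constraint store and proved the resulting semantics of first-order logic
sound. An \emph{active} constraint updates the substitution, whereas a
\emph{passive} one waits in the store. Their examples of active
constraints are unification and Gaussian elimination, and they remark that
others would fit as well. For quantified formulas they assume that some
elimination procedure is supplied.

This leaves two questions. Over which algebras can all equations be made
active? And how much of first-order logic can then be handled?

We address both for algebras of any cardinality and signature, under two
conditions. \emph{Activity} says that each satisfiable equation has a
substitution that solves it and fixes its solutions. \emph{Termination}
says that one cannot keep adding non-redundant equations in finitely many
variables. Neither mentions truth values, addition or constructors.
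Nevertheless we show that they force the algebra to be built from the
three kinds of behaviour seen in (\ref{three}), in a fixed order:
Boolean, then linear, then free. This gives an elimination theorem for
arbitrary first-order formulas, and an exact criterion for the
independence of disequations.

Section~\ref{sec:towards} introduces the conditions and
Section~\ref{sec:structure} states the structure theorem.
Section~\ref{sec:solved} specializes it to solved forms.
Section~\ref{sec:stores} draws the consequences for richer stores, and
Section~\ref{sec:related} compares them with earlier work. All proofs are
in the appendix.

\section{Towards the structure theorem}\label{sec:towards}

\paragraph{{\bf Preliminaries}}
Fix an algebra $\J$ with domain $D$, where $|D|\ge2$. Equality is the only
predicate. Terms may contain elements of $D$, like the generalized terms
of \cite{AV02}. A map $D^n\to D^k$ is \emph{polynomial} if its components
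are given by terms.

A \emph{system} is a finite conjunction of equations. A \emph{solution
set} is a \emph{non-empty} subset of some $D^n$ defined by a system.
Singletons are solution sets. So are products of solution sets, and their
non-empty intersections and polynomial preimages. A map between solution
sets is polynomial if it is the restriction of a polynomial map. An
\emph{isomorphism} is a polynomial bijection with a polynomial inverse. A
\emph{retraction} of $X$ onto $Y\subseteq X$ is a polynomial map $X\to Y$
that is the identity on $Y$.

A map on a product \emph{depends} on a coordinate if changing that
coordinate alone can change its value. A subset of a product has a
\emph{solved form} if it is defined by equations $x_i=t_i$ ($i\in I$),
where $t_i$ is a polynomial map from the factors outside $I$ to the $i$th
factor.

\paragraph{{\bf Conditions on the algebra}}
\begin{description}
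\item[(1) Activity:] for every satisfiable equation $s=t$ in
$x_1,\dots,x_n$ there is a substitution $\eta$ in these variables with
\[
\models_\J s\eta=t\eta
\qquad\text{and}\qquad
\models_\J s=t\rightarrow\textstyle\bigwedge_i x_i=x_i\eta .
\]
\item[(2) Termination:] no $D^n$ contains an infinite strictly descending
chain of solution sets.
\end{description}

Such an $\eta$ is known as a reproductive unifier. Its two properties
ensure that the step from $\langle{\cal C},s=t;\theta\rangle$ to
$\langle{\cal C};\theta\eta\rangle$, with $\eta$ chosen for
$s\theta=t\theta$, meets the Equivalence condition of \cite{AV02}.

Activity gives a retraction onto the solution set of one equation, and
this extends to systems. Suppose that $e_1$ retracts $D^n$ onto $X$ and
that $p=q$ has a solution in $X$. If $e_2$ retracts $D^n$ onto the
solutions of $p\circ e_1=q\circ e_1$, then $e_1\circ e_2$ retracts $D^n$
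onto the solutions of $p=q$ in $X$. So \emph{for any solution sets
$Y\subseteq X$ there is a retraction of $X$ onto $Y$}.

Both conditions hold for the Herbrand algebra, for the reals with the
linear operations, for $(\mathbb Z,+,-)$, and for finite Boolean algebras.

\paragraph{{\bf The building blocks: lines}}
A \emph{line} is a solution set $L$ with at least two elements that
contains no solution sets except $L$ and singletons. Thus an equation with
two solutions on a line holds on the whole line. In particular a
polynomial map on a line is constant or injective. We call a line $L$
\begin{itemize}
\item \emph{Boolean} if $|L|=2$ and all maps $L^k\to L$ are polynomial;
\item \emph{linear} if it is not Boolean and there is a polynomial map
$\mu:L^3\to L$ with $\mu(x,y,y)=x=\mu(y,y,x)$;
\item \emph{free} otherwise.
\end{itemize}
A solution set is \emph{plain} if it contains no Boolean line.

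\section{The structure theorem}\label{sec:structure}

Below, $M,M'$ denote finite products of linear lines and $F,F'$ finite
products of free lines. An empty product is a single point. A map between
abelian groups is \emph{affine} if it is a homomorphism plus a constant.

\begin{theorem}[Structure]\label{thm:structure}
Let $\J$ satisfy Activity and Termination.
\begin{enumerate}
\item \emph{Boolean layer.} There are finitely many polynomial maps from
$D$ to Boolean lines such that agreement under all of them is a congruence
of $\J$. Each class of this congruence is isomorphic to a product
$M\times F$.

\item \emph{Linear layer.} Every $M$ is an abelian group with polynomial
operations. The $M'$-component of a polynomial map
$M\times F\to M'\times F'$ is an affine function of the $M$-component
alone. Every solution set in $M\times F$ projects onto a coset of a direct
summand of $M$.

\item \emph{Free layer.} Every solution set in a product $F$ has a solved
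form. Moreover, let $p$ be a polynomial map on $M\times F$, and let $I$ be
the set of coordinates of $F$ on which it depends. Then there are a direct
summand $N$ of $M$ and polynomial actions $*$ of $N$ on the factors in $I$
such that
\begin{equation}\label{rule}
p(m,x)=p(m',x')\iff
\left\{\begin{array}{l}m'-m\in N,\text{ and}\\
x'_i=x_i*(m'-m)\text{ for all }i\in I.\end{array}\right.
\end{equation}
\end{enumerate}
\end{theorem}

An element of $D$ therefore consists of a tag from a finite set, a vector,
and some free coordinates. The tag of the value of a term is determined by
the tags of its arguments. Given the tags, its vector is an affine
function of their vectors. Given also the vectors, (\ref{rule}) says that
$p(m,x)=p(m,x')$ iff $x_i=x_i'$ for all $i\in I$. This is the
decomposition rule of unification.

\begin{example}
Let $D=\{0,1\}\times\mathbb R\times T$, where $T$ is the set of finite
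binary trees with real leaves. Take all operations of the following kind.
The output bit is a function of the input bits. For each value of these
bits, the real output is $\mathbb R$-affine in the real inputs, and the
output tree is built in a fixed way from the input trees and from leaves
that are $\mathbb R$-affine in the real inputs. For fixed bits an equation
is solved by unification and Gaussian elimination. If it has no solution
with these bits, $\eta$ returns some fixed solution. Both conditions hold,
and all three layers occur.

The actions in (\ref{rule}) occur when, for instance, real offsets can be
added to otherwise unstructured pointers.
\end{example}

If there is a Boolean line, propositional satisfiability reduces to
solving systems. So unless ${\rm P}={\rm NP}$, an algebra that satisfies
both conditions and has a polynomial-time solver is a single product
$M\times F$.

The proof rests on the following lemma, which says that an equation can
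express a disjunction only in the presence of a Boolean line. Call a
binary relation $T$ \emph{rectangular} if $(a,c),(a,d),(b,c)\in T$ implies
$(b,d)\in T$. Equivalently, any two of its sections are equal or disjoint.

\begin{lemma}[Rectangularity]\label{lem:rect}
Assume Activity and Termination. If $X$ and $Y$ are plain, then every
solution set $T\subseteq X\times Y$ is rectangular.
\end{lemma}

\section{Modeling solved forms}\label{sec:solved}

The two solvers in \cite{AV02} bind some variables to terms in the
remaining ones. For solvers of this kind only one layer can be present.

A \emph{semifir} is a non-zero ring in which every finitely generated
right ideal is free of unique rank. A non-zero ring is \emph{local} if $r$
or $1-r$ is a unit for each $r$. Division rings, valuation domains and
rings of non-commutative formal power series over a field are local
semifirs \cite{Cohn}.

\begin{theorem}[Solved forms]\label{thm:solved}
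Suppose that the solution set of every satisfiable equation over $\J$ has
a solved form. Then $\J$ satisfies Activity and Termination, and exactly
one of the following holds.
\begin{enumerate}
\item Every term is injective as a function of the variables on which it
depends.
\item $D$ is a flat left module over a local semifir $R$, and the terms
define exactly the maps $c+r_1x_1+\dots+r_nx_n$ with $c\in D$, $r_i\in R$.
\end{enumerate}
Conversely, every algebra as in (2) has solved forms. It embeds in a
vector space over a division ring containing $R$.
\end{theorem}

So one failure of the decomposition rule, for one term, forces all
operations of the algebra to be linear.

\section{Specific constraint stores}\label{sec:stores}

\paragraph{{\bf Disequations as passive constraints}}
Disequations are \emph{independent} over $\J$ if a satisfiable system that
is consistent with each of finitely many disequations is consistent with
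all of them together. The treatment of disequations in \cite{AV02} relies
on this property of the Herbrand algebra, due to Colmerauer \cite{Col84}.

\begin{theorem}[Independence]\label{thm:indep}
Let $\J$ satisfy Activity and Termination. Disequations are independent
over $\J$ iff every system in one variable with at least two solutions has
infinitely many.
\end{theorem}

\paragraph{{\bf Arbitrary formulas as passive constraints}}
A \emph{basic formula} is an existentially quantified system. A
\emph{basic store} is a finite set of basic formulas and negations of
basic formulas. Deeper nesting of negation and local variables turns out
to add no expressive power.

\begin{theorem}[Elimination]\label{thm:elim}
Let $\J$ satisfy Activity and Termination.
\begin{enumerate}
\item Every first-order formula is equivalent in $\J$ to a Boolean
combination of basic formulas.
\item Suppose also that the language, including names for the elements of
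$D$, is recursive, and that satisfiability of basic stores is decidable.
Then this combination can be computed. So one can decide whether a formula
is satisfiable and, if it is, find a satisfying substitution.
\end{enumerate}
\end{theorem}

Neither condition can be dropped from (1). The ring of integers satisfies
Termination by Hilbert's basis theorem. Its expansion by the operation
``if $x=y$ then $u$ else $v$'' satisfies Activity. In both algebras basic
formulas define recursively enumerable sets, while first-order formulas
define all arithmetical sets.

\section{Rationale and Related Work}\label{sec:related}

Lassez, Maher and Marriott \cite{LMM} developed the analogy between
unification and linear algebra. The language CLP($\cal R$) \cite{JMSY}
combines the two, with numbers inside trees and no arithmetic on trees.
Theorem~\ref{thm:structure} shows that this order is forced when all
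equations are to be active and Termination holds.

Reproductive unifiers go back to Boole and L\"owenheim, see \cite{MN}.
Burris \cite{Burris} constructed them for discriminator varieties, and
Ghilardi \cite{Ghi} related unification to projectivity. A recent
construction of most general solutions is given in \cite{Sof}. Our concern
is the opposite direction, from the existence of unifiers to the structure
of the algebra. Termination is known in universal algebraic geometry as
being equationally Noetherian \cite{DMR}.

The closest classification we know is that of Urbanik \cite{Urb}. He
assumes that an equation can be solved for \emph{each} variable on which
it depends, and obtains vector spaces, affine spaces and group actions.
This excludes the Herbrand algebra, where $x=f(y)$ cannot be solved for
$y$. Theorem~\ref{thm:solved} asks only that it be solved for \emph{some}
variables. Related dichotomies are due to P\'alfy \cite{Pal}, for finite
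algebras whose unary polynomials are constants or permutations, and to
Kearnes, Kiss and Szendrei \cite{KKS}, for varieties whose finitely
generated members are free.

Our lines are modeled on the minimal sets of Hobby and McKenzie \cite{HM},
and the three kinds correspond to their types 3, 2 and 1. The same three
kinds appear in the description of decidable locally finite varieties by
McKenzie and Valeriote \cite{MV}. Those theories rest on finiteness, which
is replaced here by retractions. Lemma~\ref{lem:kinds}(a) below is a
classical argument \cite{Gumm}.

For term algebras Theorem~\ref{thm:elim}(1) is due to Mal'cev \cite{Mal};
see also \cite{Maher,CJKS}. For modules it is a case of the Baur--Monk
theorem \cite{Baur}. The use of rectangularity for eliminating quantifiers
goes back to Palyutin's work on Horn classes \cite{Paly}. What is new here
is that the existence of the solver suffices.

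Some limits should be noted. Theorem~\ref{thm:structure} gives necessary
conditions, and we claim no converse. A free line need not be a Herbrand
algebra: any group acting freely on a set gives one. Finally, we do not
treat most general unifiers that are not reproductive.

\section*{Appendix: the proofs}

Except in the proof of Theorem~\ref{thm:solved}, Activity and Termination
are assumed throughout. Termination allows us to choose minimal solution
sets and to use induction on inclusion.

\begin{lemma}\label{lem:lines}
Let $X$ be a solution set with at least two elements.
\begin{enumerate}
\item[(a)] Every point of $X$ lies on a line contained in $X$.
\item[(b)] Any two points of $X$ are joined by a finite sequence of points
in which neighbours lie on a common line contained in $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $L$ be a minimal solution set with $\{a\}\subsetneq L\subseteq X$.
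Suppose that $Z\subsetneq L$ is a solution set with at least two elements.
By minimality $a\notin Z$. Let $\rho$ retract $L$ onto $Z$. The solution
set $\{x\in L:\rho x=\rho a\}$ contains $a$ and $\rho a$, and misses the
other points of $Z$. This contradicts minimality.

(b) Given $a,b$, retract $X$ by $\rho$ onto a line through $a$. The
solution set $\{x\in X:\rho x=\rho b\}$ is smaller than $X$. By induction
$b$ is joined to $\rho b$, which lies on a line with $a$.\qed
\end{proof}

\begin{lemma}\label{lem:bool}
\begin{enumerate}
\item[(a)] A two-element line $B$ is Boolean if $B^2$ contains a solution
set with exactly three elements.
\item[(b)] A solution set is plain iff all polynomial maps from it to
Boolean lines are constant. Finite products of plain sets are plain.
\item[(c)] For every solution set $X$ there are finitely many polynomial
maps from $X$ to Boolean lines whose common level sets are plain.
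\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $B=\{0,1\}$. Its polynomial operations are closed under
composition and include both constants. By Post's criterion \cite{Post}
they include all operations, provided one of them is not affine over
${\rm GF}(2)$ and one is not monotone. The image of an affine map cannot
have three elements. So the retraction onto the given set has a non-affine
component $g:B^2\to B$. If all operations were monotone, $g$ would be
$\wedge$ or $\vee$, say $\wedge$. The retraction onto $x\wedge y=0$ fixes
$(0,1)$ and $(1,0)$. By monotonicity it would fix $(1,1)$, which is
impossible.

(b) A retraction onto a Boolean line is not constant. Conversely, let
$u:X\to B$ be non-constant, with $B$ Boolean. By Lemma~\ref{lem:lines}(b)
it is non-constant, hence bijective, on some line $L\subseteq X$. The
equation $u(x)\wedge u(y)=0$ has three solutions in $L^2$, so $L$ is
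Boolean. For products, note that a non-constant map on a product is
non-constant in some single coordinate.

(c) Finitely many such maps $u_i$ determine the solution set
$\{(x,y)\in X^2: u_ix=u_iy\text{ for all }i\}$. Choose them so that it is
minimal. If a common level set contained a Boolean line, adding the
retraction of $X$ onto that line would make this set smaller.\qed
\end{proof}

\pf{Lemma~\ref{lem:rect}}
Suppose that $(a,c),(a,d),(b,c)\in T$ and $(b,d)\notin T$. Join $a$ to $b$
by lines inside $\{x:(x,c)\in T\}$, and consider the first step at which
$(x,d)\in T$ fails. This reduces us to the case where $X$ is a line $L$.
Each section $T_y=\{x\in L:(x,y)\in T\}$ is then empty, a singleton,
or~$L$.

Let $Z=\{(x,y)\in T:(a,y),(b,y)\in T\}$. This solution set consists of the
points of $T$ with $T_y=L$. It contains $(a,c)$ but not $(a,d)$. Let
$\rho$ retract $T$ onto $Z$, and put $o=\rho(a,d)$. The set $\rho^{-1}(o)$
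has at least two elements and meets $Z$ only in $o$. Let $K$ be a line
through $o$ inside it, and write its points as $s=(\sigma s,\tau s)$. Then
\[
U=\{(s,x)\in K\times L:(x,\tau s)\in T\}
 =\{(s,x)\in K\times L: s=o\ \text{ or }\ x=\sigma s\}
\]
is a solution set. Let $(e_1,e_2)$ retract $K\times L$ onto $U$. Neither
$K$ nor $L$ is Boolean, since both lie in plain sets.

Call a polynomial map $g:B\times C\to C$ a \emph{switch} if $B$ is a
two-element line, $C$ is a line, and $g(\beta,\cdot)$ is the identity for
one $\beta$ and constant for the other. For fixed $z\ne z'$ in $C$, the
equation $g(\beta,g(\beta',z))=g(\beta,g(\beta',z'))$ then has three
solutions $(\beta,\beta')$, so $B$ is Boolean. Hence there is no switch
with $B=K$ or $B=L$. We distinguish four cases.

\smallskip\noindent$\circ$ $|K|,|L|\ge3$.
Let $x\neq\sigma o$. The equation $e_2(s,x)=\sigma e_1(s,x)$ fails at
$s=o$, so it has at most one solution $s$. Hence it fails at some
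$s\ne o$, and there $e_1(s,x)=o$. As $e_1(o,x)=o$ too, $e_1(\cdot,x)$ is
constantly $o$. This holds for at least two $x$, so $e_1$ is constantly
$o$. That contradicts $e_1(s,\sigma s)=s$.

\smallskip\noindent$\circ$ $K=\{o,s_1\}$ and $|L|\ge3$.
The map $e_1(s_1,\cdot)$ is not injective, so it is constantly $s_1$. Thus
$e_2(s_1,\cdot)$ is constantly $\sigma s_1$, while $e_2(o,\cdot)$ is the
identity. So $e_2$ is a switch.

\smallskip\noindent$\circ$ $L=\{x_0,x_1\}$ and $|K|\ge3$.
Polynomial maps $K\to L$ are constant. So $e_2(s,x)=x$, and $\sigma$ is
constant, say $x_0$. Then $e_1(\cdot,x_0)$ is the identity and
$e_1(\cdot,x_1)$ is constantly $o$. This is a switch with $B=L$.

\smallskip\noindent$\circ$ $K=\{o,s_1\}$ and $L=\{x_0,x_1\}$.
Here $U$ misses one point, say $(s_1,x_1)$. If $e_1(s_1,x_1)=o$, then
$e_1$ gives a switch as in the third case. Otherwise $(s_1,x_1)$ is sent
to $(s_1,x_0)$, and $e_2$ is a switch.\qed

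\medskip
We use Lemma~\ref{lem:rect} through two consequences. Let $p,q$ be
polynomial maps on $X\times Y$, where $X$ and $Y$ are plain.
\begin{description}
\item[(A)] If $p$ and $q$ agree on $\{a\}\times Y$ and on $X\times\{c\}$,
then $p=q$.
\item[(B)] If $p(a,c)=p(b,c)$ for one $c$, then $p(a,d)=p(b,d)$ for all
$d$.
\end{description}
They follow from the lemma applied to the equations $p=q$ and
$p(x,y)=p(a,y)$. By (B), a polynomial map on a product of non-Boolean
lines that depends on a coordinate is injective in that coordinate,
whatever the values of the others.

\begin{lemma}\label{lem:sub}
Let $L$ be a non-Boolean line. If some polynomial map $s$ on $L^2$ is
constant on the diagonal but not constant, then $L$ is linear.
\end{lemma}

\begin{proof}
Each $s(a,\cdot)$ is injective. Otherwise (B) would give $s(x,y)=s(x,x)$
for all $x,y$, and $s$ would be constant.

Let $e=(e_1,\dots,e_4)$ retract $L^4$ onto the solutions $(x,y,z,w)$ of
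$s(x,y)=s(z,w)$. It fixes all tuples $(x,x,z,z)$ and $(x,y,x,y)$. Define
\[
\begin{array}{ll}
U_1^{ab}x=e_1(x,b,x,a),\qquad & U_2^{ab}x=e_2(x,x,b,a),\\
U_3^{ab}x=e_3(a,b,x,x), & U_4^{ab}x=e_4(a,b,x,x).
\end{array}
\]
Each $U_i^{aa}$ is the identity. Two applications of (A) give
\[
U_i^{bc}U_i^{ab}x=U_i^{ac}x,\qquad s(U_i^{ab}x,U_i^{ab}y)=s(x,y).
\]
For the first, fix $x,b$ and note that it holds when $a=b$ and when $c=b$.
For the second, fix $x,a$ and note that it holds when $y=x$ and when
$b=a$. So $U_i^{ab}$ is a permutation that preserves $s$, with inverse
$U_i^{ba}$.

The value $e_2(u,b,u,w)$ is independent of $u$ for $w=b$, hence by (B) for
$w=a$. So $e_2(a,b,a,a)=e_2(b,b,b,a)=U_2^{ab}b$. Writing $U_i$ for
$U_i^{ab}$, we obtain
\[
e(a,b,a,a)=(U_1a,\,U_2b,\,U_3a,\,U_4a).
\]
Thus $s(U_1a,U_2b)=s(U_3a,U_4a)$, and so
$s(a,U_1^{-1}U_2b)=s(a,U_3^{-1}U_4a)$. By injectivity,
$b=U_2^{-1}U_1U_3^{-1}U_4a$. The polynomial map
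$\mu(x,a,b)=U_2^{-1}U_1U_3^{-1}U_4x$ therefore satisfies $\mu(x,a,a)=x$
and $\mu(a,a,b)=b$.\qed
\end{proof}

On each linear line fix a map $\mu$ as in the definition and a point $0$.
Extend both to products coordinatewise.

\begin{lemma}\label{lem:kinds}
\begin{enumerate}
\item[(a)] $M$ is an abelian group under $x+y=\mu(x,0,y)$, with
$\mu(x,y,z)=x-y+z$. Polynomial maps $M\to M'$ are affine.
\item[(b)] Polynomial maps from a free line to a linear line are constant.
\item[(c)] A polynomial map on $F$ is injective as a function of the
coordinates on which it depends.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A polynomial map $p:M\to M'$ satisfies
$p\mu(x,y,z)=\mu(px,py,pz)$. Indeed, for fixed $y$ this holds when $x=y$
and when $z=y$, so (A) applies. For the map $+:M^2\to M$ it reads
\[
\mu(x,y,z)+\mu(x',y',z')=\mu(x+x',y+y',z+z').
\]
The element $0$ is neutral. Taking $y=y'=0$ gives
$(x+z)+(x'+z')=(x+x')+(z+z')$, so $+$ is commutative and associative. Next,
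$\mu(0,x,0)+\mu(x,0,0)=\mu(x,x,0)=0$, so $\mu(0,x,0)=-x$. Finally
$\mu(x,y,z)=\mu(x,0,0)+\mu(0,y,0)+\mu(0,0,z)=x-y+z$. A map that preserves
this operation is affine.

(b) If $u$ were a non-constant such map, Lemma~\ref{lem:sub} would apply
to $s(x,y)=ux-uy$.

(c) We may assume that $p$ depends on all coordinates of $F$. If it is not
injective, it is constant on some line $K\subseteq F$. Some coordinate,
say the first, is non-constant on $K$. The map
$s(u,v)=p(u_1,v_2,\dots,v_n)$ on $K^2$ is constant on the diagonal. It is
not constant, as $p$ is injective in its first coordinate. So $K$ is
linear by Lemma~\ref{lem:sub}. But the retraction of $F$ onto $K$ is
non-constant in some coordinate, contrary to~(b).\qed
\end{proof}

\begin{lemma}\label{lem:split}
Every plain set $X$ is isomorphic to a product $M\times F$.
\end{lemma}

\begin{proof}
Let $|X|\ge2$, and let $\rho$ retract $X$ onto a line $L$. We first
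construct a polynomial map $d:X\times L\to X$ with
\begin{equation}\label{transport}
\rho\, d(x,l)=l,\qquad d(x,\rho x)=x.
\end{equation}
Let $(e_1,e_2)$ retract $X^2$ onto $\{(x,y):\rho x=\rho y\}$, and put
$w=\rho e_1=\rho e_2$. As $w(x,x)=\rho x=w(\rho x,x)$, (B) gives
$w(x,y)=w(\rho x,y)$. The same holds for the second argument. So
$w(x,y)=w(\rho x,\rho y)$, and $w(l,l)=l$ on $L$.

\smallskip\noindent$\circ$ $L$ is free.
The map $w$ is not injective on $L^2$, since it takes all its values on
the diagonal. By Lemma~\ref{lem:kinds}(c) it depends on one argument only,
so it is a projection. If $w(l,l')=l'$, take $d(x,l)=e_1(x,l)$. If
$w(l,l')=l$, take $d(x,l)=e_2(l,x)$.

\smallskip\noindent$\circ$ $L$ is linear.
Then $w(l,l')=\alpha l+\beta l'$ for endomorphisms with $\alpha+\beta=1$.
For $v\in L$ put $g_1(x,v)=e_1(x,\rho x+v)$ and
$g_2(x,v)=e_2(\rho x+v,x)$. Both equal $x$ when $v=0$. Their images under
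$\rho$ are $\rho x+\beta v$ and $\rho x+\alpha v$. Take
$d(x,l)=g_2(g_1(x,v),v)$ with $v=l-\rho x$.

\smallskip
Now fix $x$ and put $p(l,l')=d(d(x,l),l')$. By (\ref{transport}),
$p(l,l)=d(x,l)=p(\rho x,l)$. So (B) gives $d(d(x,l),l')=d(x,l')$ for all
$l'$. Choose $o\in L$ and let $Y=\rho^{-1}(o)$. The maps
$x\mapsto(\rho x,d(x,o))$ and $(l,y)\mapsto d(y,l)$ are then mutually
inverse, so $X$ is isomorphic to $L\times Y$. As $Y\subsetneq X$,
induction completes the proof.\qed
\end{proof}

\pf{Theorem~\ref{thm:structure}}
(1) Apply Lemma~\ref{lem:bool}(c) to $D$, and Lemma~\ref{lem:split} to the
level sets. A product of level sets is plain. So by
Lemma~\ref{lem:bool}(b) each operation maps it into one level set, and we
have a congruence.

(2) The first two claims follow from Lemma~\ref{lem:kinds}(a,b). For the
third, the $M$-component of a retraction onto the solution set is an
idempotent affine map $M\to M$. Its image is the projection in question,
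and is a coset of the image of an idempotent endomorphism.

(3) Let $X\subseteq F$ be a solution set. Take an isomorphism
$\varphi:L_1\times\dots\times L_k\to X$ from a product of lines. Let
$\psi$ be a retraction onto $X$ followed by $\varphi^{-1}$, so that
$\psi_j(\varphi u)=u_j$. By Lemma~\ref{lem:kinds}(c), $\psi_j$ is an
injection on the product of the factors it depends on. The last equation
shows that this injection is onto $L_j$ and has a polynomial inverse. So
that product is a line, and consists of a single factor $i_j$. The
coordinate $i_j$ of $\varphi u$ is $\psi_j^{-1}(u_j)$, so the $i_j$ are
distinct. Now $X$ is defined by
$x=\varphi(\psi_1x_{i_1},\dots,\psi_kx_{i_k})$, where the equations for
the coordinates $i_j$ are trivial. This is a solved form.

To prove (\ref{rule}) we may discard the free coordinates outside $I$. Let
$e$ retract $(M\times F)^2$ onto the solutions of $p(m,x)=p(m',x')$. By
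(2), its linear component is an idempotent affine map
$h=(h_1,h_2):M^2\to M^2$. It fixes the diagonal, so it is additive, and
its image is $\{(m,m'):m'-m\in N\}$ for a subgroup $N$. The additive map
$\pi m=h_2(0,m)-h_1(0,m)$ retracts $M$ onto $N$. So $N$ is a solution set
and a direct summand.

Every polynomial map $P:F\times N\to F$ with $P(x,0)=x$ is a
coordinatewise action. Indeed, $P(P(x,n),n')=P(x,n+n')$ by (A), and by (B)
the $i$th component of $P$ depends on no $x_j$ with $j\neq i$. For
$n\in N$ we have
\[
e(0,x,n,x)=(0,\,P(x,n),\,n,\,P'(x,n))
\]
with two such maps $P,P'$, and so $p(0,P(x,n))=p(n,P'(x,n))$. Put
$x*n=P'(P(x,-n),n)$. This is again such a map, and $p(0,x)=p(n,x*n)$.
Applying (A) to the variables $m$ and $n$ gives
\[
p(m,x)=p(m+n,x*n)\qquad(m\in M,\ n\in N).
\]
This proves one direction of (\ref{rule}). Conversely, let
$p(m,x)=p(m',x')$. Then $n=m'-m\in N$ and $p(m',x*n)=p(m',x')$. By (B),
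$p(m',\cdot)$ depends on all coordinates in $I$. So $x'=x*n$ by
Lemma~\ref{lem:kinds}(c).\qed

\pf{Theorem~\ref{thm:solved}}
A solved form, read as a substitution, gives Activity. Suppose that $X$
has a solved form with $k$ unbound variables. A further equation becomes
an equation in these variables. If it is consistent and not redundant,
solving it gives a solved form with fewer unbound variables. So all
solution sets have solved forms, and Termination holds.

The case of one variable shows that $D$ is a line. It is not Boolean, as
for $|D|=2$ a solved form cannot have three solutions. If $D$ is free,
Lemma~\ref{lem:kinds}(c) gives (1). Otherwise $D$ is linear. Let $R$ be
the ring of polynomial maps $D\to D$ that fix $0$. By
Lemma~\ref{lem:kinds}(a), $D$ is a faithful left $R$-module and the terms
define exactly the maps $c+\sum r_ix_i$. As $x+y$ is not injective, (1)
fails.

We use the standard criterion for flatness: for every row $r\in R^n$, each
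solution of $r\cdot x=0$ in $D^n$ is a sum of vectors $va$, where
$a\in D$, $v\in R^n$ and $r\cdot v=0$. The solved form of $r\cdot x=0$ is
homogeneous, since $0$ is a solution. So its solutions are $ED^k$, where
$E$ is an $n\times k$ matrix over $R$ and $k$ of its rows form the
identity matrix. Faithfulness gives $rE=0$. Hence $D$ is flat.

If $r\cdot v=0$ for some non-zero $v\in R^n$, then $k\ge1$, again by
faithfulness. A column of $E$ then expresses some $r_j$ as a right linear
combination of the other $r_i$. So a minimal finite generating set of a
right ideal is a basis, and $R$ has no zero divisors. The relation
$t(1-t)+(1-t)(-t)=0$ gives $t\in(1-t)R$ or $1-t\in tR$. So $1-t$ or $t$
has a right inverse, and is therefore a unit. Thus $R$ is local. Free
modules over a local ring have unique rank, so $R$ is a semifir.

Conversely, assume (2) and let $r\in R^n$. The image of
$v\mapsto r\cdot v$ is free. So the kernel is a direct summand of $R^n$,
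and is free because $R$ is local. Let the $k$ columns of $E$ be a basis of
it. Then $E$ is left invertible. So $k$ of its rows form a matrix that is
invertible over the residue division ring, and hence over $R$. After a
change of basis it is the identity. By flatness the solutions of
$r\cdot x=0$ are $ED^k$, which gives a solved form. A satisfiable equation
$r\cdot x=c$ is handled by translation.

Finally, every semifir $R$ embeds in a division ring $\Delta$ \cite{Cohn}.
By flatness $D=R\otimes_RD$ embeds in $\Delta\otimes_RD$.\qed

\pf{Theorem~\ref{thm:indep}}
If a system has the solutions $a_1,\dots,a_k\in D$ with $k\ge2$, the
disequations $x\neq a_i$ violate independence.

Otherwise all lines in $D$ are infinite. Any line $L\subseteq D^n$ is a
retract of $D^n$, so there is a non-constant polynomial map $D\to L$. By
Lemma~\ref{lem:lines}(b) it is injective on some line in $D$. So all lines
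are infinite, and by Lemma~\ref{lem:split} every solution set is
isomorphic to a product of infinite lines.

We show by induction on the number of factors that such a product is not
covered by finitely many proper solution subsets $T_j$. For a single point
this is clear. Otherwise write the product as $L\times Y$ and choose
$(l_j,y_j)\notin T_j$. For each $j$ at most one $l$ has $(l,y_j)\in T_j$.
Choose $l$ different from all these. The sections of the $T_j$ over $l$
are proper subsets of $Y$, so they do not cover $Y$.\qed

\medskip
Two more lemmas are needed for the elimination of quantifiers.

\begin{lemma}\label{lem:fibre}
Let $p,q$ be polynomial maps on a plain set $X$.
\begin{enumerate}
\item[(a)] $X$ is isomorphic to a product $X_1\times X_2$ of plain sets on
which $p$ is an injective function of the first component.
\item[(b)] The relation $\{(px,qx):x\in X\}$ is rectangular.
\end{enumerate}
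\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:split} we may take $X=M\times F\times F'$, where $F$
collects the free coordinates on which $p$ depends. Let $N$, $\pi$ and $*$
be as in the proof of (\ref{rule}). Put $X_1=\ker\pi\times F$ and
$X_2=N\times F'$. The map
\[
((m,x),(n,z))\mapsto(m+n,\,x*n,\,z)
\]
is an isomorphism, as $n$ is recovered by $\pi$. By (\ref{rule}) the value
of $p$ is independent of $(n,z)$. It determines $(m,x)$, because
$N\cap\ker\pi=0$.

(b) Take $X=X_1\times X_2$ as in (a), with both factors written as
products of lines. We must show that $q(a,u)=q(b,v)$ implies
$q(a,X_2)=q(b,X_2)$. By (\ref{rule}), applied to $q$, there is a
coordinatewise permutation of $X$ that preserves $q$ and sends $(a,u)$ to
$(b,v)$. It translates the linear coordinates by some $n$, applies $*\,n$
to the free coordinates on which $q$ depends, and permutes each other free
factor as needed. Being coordinatewise, it maps $\{a\}\times X_2$ onto
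$\{b\}\times X_2$.\qed
\end{proof}

Given relations $Q_1,\dots,Q_r\subseteq X_1\times X_2$, say that
$u\in X_1$ \emph{covers} $Z\subseteq X_2$ if each $w\in Z$ satisfies some
$Q_i(u,w)$.

\begin{lemma}\label{lem:test}
If the $Q_i$ are rectangular, every $Z\subseteq X_2$ has a finite subset
$W$ such that each $u$ that covers $W$ covers $Z$.
\end{lemma}

\begin{proof}
We use induction on $r$. If $Z$ is empty, take $W$ empty. Otherwise choose
$z\in Z$ and put
\[
Z_i=\{w\in Z:\neg\exists u\,(Q_i(u,z)\wedge Q_i(u,w))\}.
\]
Let $W_i\subseteq Z_i$ be given by induction for the relations other than
$Q_i$. Put $W=\{z\}\cup\bigcup_iW_i$, which is $\{z\}$ if $r=0$.

Suppose that $u$ covers $W$. Then $Q_i(u,z)$ for some $i$. By
rectangularity $Z_i$ is exactly the set of $w\in Z$ for which $Q_i(u,w)$
fails. So $u$ covers $W_i$, and hence $Z_i$, by means of the other
relations. It covers the rest of $Z$ by $Q_i$.\qed
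\end{proof}

\pf{Theorem~\ref{thm:elim}}
(1) Basic formulas are closed under conjunction. So it suffices to treat
\begin{equation}\label{goal}
\exists y\,\Bigl(P(\bar x,y)\wedge\bigwedge\nolimits_j\neg
P_j(\bar x,y)\Bigr)
\end{equation}
with $P$ and the $P_j$ basic. By Lemma~\ref{lem:bool}(c), a basic formula
defines a finite union of polynomial images of plain sets. Each such image
is again defined by a basic formula. So by Lemma~\ref{lem:fibre}(a) we may
assume that $P$ defines
\[
\{(p(u),q(u,w)):u\in X_1,\ w\in X_2\},
\]
where $p$ is injective. Likewise, by Lemma~\ref{lem:fibre}(b), the
condition $\bigvee_jP_j(p(u),q(u,w))$ on $X_1\times X_2$ is a finite union
of rectangular relations $Q_i$, each defined by a basic formula. Let $W$
be given by Lemma~\ref{lem:test} for $Z=X_2$.

Formula (\ref{goal}) says that $\bar x=p(u)$ for some $u\in X_1$ that does
not cover $X_2$, or equivalently does not cover $W$. There is at most one
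$u$ with $\bar x=p(u)$. So (\ref{goal}) is equivalent to
\[
\exists u\in X_1\,(\bar x=p(u))\ \wedge\
\bigvee_{w\in W}\bigwedge_i
\neg\exists u\in X_1\,\bigl(\bar x=p(u)\wedge Q_i(u,w)\bigr),
\]
which has the required form.

(2) The last equivalence uses only the following properties of the data:
two equivalences between disjunctions of basic formulas, the injectivity
of each $p$, and the rectangularity of each $Q_i$. Each of them says that
finitely many basic stores are unsatisfiable. So suitable data, which
exist by (1), can be found by enumeration.

In Lemma~\ref{lem:test} each set $Z$ that arises is defined by a basic
store. We can therefore decide whether it is empty and, if it is not, find
an element. So $W$ is computable, and with it the whole elimination. The
result is a disjunction of basic stores. Its satisfiability is decidable,
and a solution is found by enumerating tuples of elements.\qed

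\begin{thebibliography}{99}

\bibitem{Apt00} K.R. Apt. A denotational semantics for first-order logic.
In {\em CL 2000}, LNAI 1861, pages 53--69, 2000.

\bibitem{AV02} K.R. Apt and C.F.M. Vermeulen. First-order logic as a
constraint programming language. In {\em LPAR 2002}, LNAI 2514, pages
19--35, 2002.

\bibitem{Baur} W. Baur. Elimination of quantifiers for modules.
{\em Israel J. Math.}, 25:64--70, 1976.

\bibitem{Burris} S. Burris. Discriminator varieties and symbolic
computation. {\em J. Symbolic Computation}, 13:175--207, 1992.

\bibitem{CJKS} D. Carolillo, Y. Jia, B. Khoussainov, and R. Sklinos. Model
theory of term algebras revisited. arXiv:2602.01819, 2026.

\bibitem{Cohn} P.M. Cohn. {\em Free Ideal Rings and Localization in
General Rings}. Cambridge University Press, 2006.

\bibitem{Col84} A. Colmerauer. Equations and inequations on finite and
infinite trees. In {\em FGCS'84}, pages 85--99, 1984.

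\bibitem{DMR} E. Daniyarova, A. Myasnikov, and V. Remeslennikov.
Unification theorems in algebraic geometry. arXiv:0808.2522, 2008.

\bibitem{Ghi} S. Ghilardi. Unification through projectivity.
{\em J. Logic and Computation}, 7:733--752, 1997.

\bibitem{Gumm} H.P. Gumm. Algebras in permutable varieties: geometrical
properties of affine algebras. {\em Algebra Universalis}, 9:8--34, 1979.

\bibitem{HM} D. Hobby and R. McKenzie. {\em The Structure of Finite
Algebras}. AMS, 1988.

\bibitem{JMSY} J. Jaffar, S. Michaylov, P.J. Stuckey, and R.H.C. Yap. The
CLP($\cal R$) language and system. {\em ACM TOPLAS}, 14:339--395, 1992.

\bibitem{KKS} K.A. Kearnes, E.W. Kiss, and \'A. Szendrei. Varieties whose
finitely generated members are free. {\em Algebra Universalis}, 79, 2018.

\bibitem{LMM} J.-L. Lassez, M.J. Maher, and K. Marriott. Unification
revisited. In {\em Foundations of Deductive Databases and Logic
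Programming}, pages 587--625. Morgan Kaufmann, 1988.

\bibitem{Maher} M.J. Maher. Complete axiomatizations of the algebras of
finite, rational and infinite trees. In {\em LICS 1988}, pages 348--357.

\bibitem{Mal} A.I. Mal'cev. Axiomatizable classes of locally free algebras
of various types. In {\em The Metamathematics of Algebraic Systems}.
North-Holland, 1971.

\bibitem{MN} U. Martin and T. Nipkow. Boolean unification: the story so
far. {\em J. Symbolic Computation}, 7:275--293, 1989.

\bibitem{MV} R. McKenzie and M. Valeriote. {\em The Structure of Decidable
Locally Finite Varieties}. Birkh\"auser, 1989.

\bibitem{Pal} P.P. P\'alfy. Unary polynomials in algebras I.
{\em Algebra Universalis}, 18:262--273, 1984.

\bibitem{Paly} E.A. Palyutin. Categorical Horn classes I.
{\em Algebra and Logic}, 19, 1980.

\bibitem{Post} E.L. Post. {\em The Two-Valued Iterative Systems of
Mathematical Logic}. Princeton University Press, 1941.

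\bibitem{Sof} V. Sofronie-Stokkermans. On constructing most general
solutions for parametric constraints. arXiv:2607.08582, 2026.

\bibitem{Urb} K. Urbanik. A representation theorem for Marczewski's
algebras. {\em Fundamenta Mathematicae}, 48:147--167, 1960.

\end{thebibliography}
\end{document}
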